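\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\T}{{\sf T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\re}{Re}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{corol}[lem]{Corollary}
\theoremstyle{remark}
\newtheorem{exmp}[lem]{Example}

\title{On the distance to matrix pencils of bounded minimal ranks and the complexity of block-term approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix polynomial with coefficients $A_1,\ldots,A_d$ has minimal ranks at most $r_1,\ldots,r_d$ when the associated tensor is a sum of $d$ matrix-vector tensor products, with matrices of at most these ranks and linearly independent vectors. We ask whether minimal ranks admit an Eckart--Young theorem, that is, whether the distance to this set can be computed. We work over $\mathbb{R}$ or $\mathbb{C}$, fix $d\ge2$, take the ranks as part of the input, and use the Schatten $p$-norm of the unfolding $(A_1\ \cdots\ A_d)$. For pencils ($d=2$) in the spectral norm, we give an exact singular value formula, valid for all pencils and all ranks. It determines in polynomial time both the distance and whether a best approximation exists. For every other pair $(d,p)$, computing the distance to inverse polynomial relative accuracy is NP-hard. This includes least-squares approximation of a tensor with two slices by two block terms. Finally, for $d\ge5$ it is NP-hard even to decide whether the distance is zero, although the minimal ranks themselves can be computed in polynomial time for every fixed $d$.
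\end{abstract}

\section{Introduction}
\label{sec:intro}

The theorem of Eckart, Young and Mirsky \cite{EY,Mirsky} expresses the distance from a matrix to the matrices of rank at most $r$ in terms of singular values, for all unitarily invariant norms at once. For an $m\times n$ matrix polynomial $P(\lambda)=\sum_{k=1}^d\lambda^{k-1}A_k$ over $\F=\mathbb{R}$ or $\mathbb{C}$, a counterpart of the rank was introduced by Goulart and Comon \cite{GC}. Write $P[t]\triangleq\sum_k t_kA_k$ for $t\in\F^d$, and let
\[
 \B_{r_1,\ldots,r_d}\triangleq\{P \mid \text{some basis } t_1,\ldots,t_d \text{ of } \F^d \text{ satisfies } \rank P[t_i]\le r_i \text{ for all } i\}.
\]
Among the nonincreasing tuples such that $P\in\B_{r_1,\ldots,r_d}$, one is smallest in every component. Its entries are the \emph{minimal ranks} of $P$. Viewed as $m\times n\times d$ tensors, the elements of $\B_{r_1,\ldots,r_d}$ are the sums $\sum_i C_i\otimes w_i$ with $\rank C_i\le r_i$ and $w_1,\ldots,w_d$ linearly independent. These are block-term decompositions in the sense of De Lathauwer \cite{DL}.

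We identify $P$ with its unfolding $(A_1\ \cdots\ A_d)$ and denote by $\|P\|_p$ the Schatten $p$-norm of that matrix. Thus $p=2$ gives the Frobenius norm and $p=\infty$ the spectral norm. The approximation problem for minimal ranks is
\begin{equation}
\label{dist}
 \delta_p(P;r_1,\ldots,r_d)\triangleq\inf_{Q\in\B_{r_1,\ldots,r_d}}\|P-Q\|_p .
\end{equation}
Goulart and Comon considered it for pencils in the Frobenius norm. They proved that the infimum can fail to be attained on an open set of real pencils, as happens for the tensor rank \cite{dSL}. Over $\mathbb{C}$ and in the same norm, it is attained almost everywhere \cite{QML}. They also suggested defining ``border minimal ranks'' through the closures of the sets $\B_{r_1,\ldots,r_d}$. These results concern existence. Our question concerns the value: can \eqref{dist} be computed, as it can for $d=1$?

When $d$ is unbounded the answer is negative, since Hillar and Lim \cite{HL} showed that best rank-one approximation is NP-hard. This says nothing about pencils, whose tensor rank \cite{JaJa} and minimal ranks \cite{GC} can be read from the Kronecker canonical form. Moreover, singular value formulas are known for some related problems in the spectral norm. Malyshev \cite{Malyshev} found the distance from a square matrix to the matrices with a double eigenvalue, and Gracia \cite{Gracia} and Lippert \cite{Lippert} treated two prescribed eigenvalues. Kressner et al.~\cite{KMNT} and Karow and Mengi \cite{KM} obtained extensions to pencils and polynomials. They perturb one coefficient, count algebraic multiplicities, and make nondegeneracy assumptions on an optimal singular value and its singular vectors. We refer to \cite{NP} for a survey of nearness problems. In \eqref{dist} with $d=2$, both coefficients are perturbed and two rank drops of arbitrary size are required.

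In this paper we settle the question for every fixed $d\ge2$ and $1\le p\le\infty$, over both fields, with the ranks given as part of the input. We show that:
\begin{enumerate}
\item For $d=2$ and $p=\infty$, the distance is a min-max of singular values over two points of the projective line and one angle (Theorem \ref{theo:formula}). No assumption on the pencil is needed. The distance and the existence of a best approximation can be determined in polynomial time.
\item For every other pair $(d,p)$, approximating the distance within a factor $1+n^{-40}$ is NP-hard (Theorem \ref{theo:hard}). This covers the case $d=p=2$ studied in \cite{GC}.
\item For $d\ge5$, deciding whether the distance is zero is NP-hard (Theorem \ref{theo:border}). In this sense border minimal ranks are intractable, while minimal ranks are computable in polynomial time for fixed $d$.
\end{enumerate}
So the spectral and Frobenius norms, which share an optimal solution for a single matrix, behave in opposite ways for a pair of matrices. To our knowledge, neither an exact formula for arbitrary block ranks nor a hardness result with a bounded number of slices was available for this problem.

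The formula has the same general shape as Malyshev's. Its proof rests on a max-min principle for two Hermitian forms due to Karow \cite{Karow}. The strategy of converting a spectral norm distance into a question on definite subspaces was used for real perturbation values by Bernhardsson, Rantzer and Qiu \cite{BRQ}.

\section{The spectral distance from a pencil to $\B_{r,s}$}
\label{sec:spectral}

\subsection{Notation and a basic reduction}

We denote identity matrices by $E$, canonical basis vectors by $e_i$, the Euclidean norm by $|\cdot|$ and the spectral norm by $\|\cdot\|$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$ and continued by zeros. The orthogonal projector onto a subspace $S$ is $\Pi_S$, and $\pi(H)$ is the number of positive eigenvalues of a Hermitian matrix $H$. We always assume $0\le r_i\le n$.

The unfolding of $P$ is the linear map $\F^d\otimes\F^n\to\F^m$ that sends $t\otimes v$ to $P[t]v$. Call a subspace \emph{admissible} if it has the form
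\[
 S=(t_1\otimes K_1)\oplus\dots\oplus(t_d\otimes K_d),
\]
where $t_1,\ldots,t_d$ is a basis of $\F^d$ and $K_i\subseteq\F^n$ has dimension $n-r_i$.

\begin{lem}
\label{lem:subspace}
The distance \eqref{dist} is the infimum of $\|P\Pi_S\|_p$ over all admissible $S$.
\end{lem}

\begin{proof}
We have $Q\in\B_{r_1,\ldots,r_d}$ if and only if $Q$ vanishes on an admissible $S$. In that case $\|P-Q\|_p\ge\|(P-Q)\Pi_S\|_p=\|P\Pi_S\|_p$, with equality for $Q=P(E-\Pi_S)$.
\end{proof}

\subsection{Positive subspaces of Hermitian forms}

The inequality $\|P\Pi_S\|<\delta$ says that $\delta^2E-P^*P$ is positive definite on $S$. We therefore need a criterion for the existence of a positive subspace that splits into two blocks. We start from Karow's principle \cite{Karow}, and include a proof for completeness.

\begin{lem}[Karow]
\label{lem:karow}
Let $F$ and $G$ be $n\times n$ Hermitian matrices over $\F$ such that $\pi((1-\tau)F+\tau G)\ge j$ for all $\tau\in[0,1]$. Then $F$ and $G$ are both positive definite on some $j$-dimensional subspace of $\F^n$.
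\end{lem}

\begin{proof}
By compactness of $[0,1]$, the hypothesis is stable under small perturbations. After subtracting small generic positive definite matrices, we may assume that $F$ and $G$ are invertible and that $F^{-1}G$ has simple eigenvalues. Eigenvectors for $\mu$ and $\mu'$ are orthogonal for both forms unless $\mu'=\bar\mu$. Hence $\F^n$ is a direct sum, orthogonal for both forms, of lines (real eigenvalues) and planes (conjugate pairs).

Consider a plane, with eigenvectors $z,z'$ for $\mu,\bar\mu$, where $z'=\bar z$ if $\F=\mathbb{R}$. Both vectors are isotropic, so $z'^*Fz\ne0$. At $\alpha z+\bar\alpha z'$ the two forms take the values $2\re\zeta$ and $2\re(\mu\zeta)$, where $\zeta=\alpha^2z'^*Fz$. Since $\mu$ is not real, every pair of real values occurs. So the plane contains a vector on which both forms are positive, and it contributes at most one to $\pi((1-\tau)F+\tau G)$.

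Choose such a vector in each plane, and in each line where both forms are positive. If we have at least $j$ vectors, we are done. Otherwise, let $\ell$ be the number still missing. On a line where the two signs differ, a suitably scaled vector gives $(1-\tau)F+\tau G$ the value $a-\tau$ or $\tau-b$, with $a,b\in(0,1)$. List these numbers as $a_1\ge a_2\ge\cdots$ and $b_1\le b_2\le\cdots$. The hypothesis gives
\[
 \#\{i\mid a_i>\tau\}+\#\{i\mid b_i<\tau\}\ge\ell\qquad(0\le\tau\le1).
\]
Taking $\tau=0$ and $\tau=1$ shows that both lists have at least $\ell$ entries. Taking $\tau=b_i$ shows that $a_{\ell+1-i}>b_i$ for $i\le\ell$. On the sum of the two corresponding vectors, both forms equal $a_{\ell+1-i}-b_i>0$. We now have $j$ vectors which are positive and mutually orthogonal for both forms, and we take their span.
\end{proof}

\begin{lem}
\label{lem:split}
Let $H=(H_{ij})$ be Hermitian on $\F^n\oplus\F^n$, and put
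\[
 H_\gamma\triangleq\begin{pmatrix}H_{11}&\gamma H_{12}\\ \gamma H_{21}&H_{22}\end{pmatrix}.
\]
Suppose that $\pi(H_{11})\ge k_1$, $\pi(H_{22})\ge k_2$, and $\pi(H_\gamma)\ge k_1+k_2$ for all $\gamma\in[0,1]$. Then $H$ is positive definite on $K_1\oplus K_2$ for some subspaces $K_i\subseteq\F^n$ of dimensions $k_i$.
\end{lem}

\begin{proof}
After subtracting a small positive multiple of $E$, we may assume that $H_{22}$ is invertible. Let $F=H_{11}$ and $G=H_{11}-H_{12}H_{22}^{-1}H_{21}$. Taking the Schur complement gives
\[
 \pi(H_\gamma)=\pi(H_{22})+\pi\big((1-\gamma^2)F+\gamma^2G\big).
\]
So Lemma \ref{lem:karow} applies with $j=\max\{0,\,k_1+k_2-\pi(H_{22})\}$. Since $j\le k_1\le\pi(F)$, the resulting subspace extends to a $k_1$-dimensional subspace $K_1$ on which $F$ is positive definite.

The restriction of $H$ to $K_1\oplus\F^n$ has $\pi(H_{22})+\pi(G|_{K_1})\ge k_1+k_2$ positive eigenvalues. Now eliminate its first block, which is positive definite of size $k_1$. The Schur complement has at least $k_2$ positive eigenvalues. Any $k_2$-dimensional subspace on which it is positive definite serves as $K_2$.
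\end{proof}

\subsection{A singular value formula}

Let $P$ be a pencil and let $r\ge s$. For unit vectors $x,y\in\F^2$, choose a unit vector $x^\perp$ orthogonal to $x$, and define the $2m\times2n$ matrices
\[
 M_\phi(P;x,y)\triangleq\begin{pmatrix}P[x]&\sin\phi\;P[x^\perp]\\0&\cos\phi\;P[y]\end{pmatrix},
 \qquad 0\le\phi\le\pi/2 .
\]
Their singular values do not depend on the choice of $x^\perp$. Put
\[
 f_P(x,y)\triangleq\max\Big\{\sigma_{s+1}(P[x]),\ \ \sigma_{r+1}(P[y]),\ \ \max_{\phi}\,\sigma_{r+s+1}\big(M_\phi(P;x,y)\big)\Big\}.
\]

If $x$ and $y$ are independent and $Q$ is any pencil, then $Q[x^\perp]$ is a linear combination of $Q[x]$ and $Q[y]$. For $\phi<\pi/2$, block row and column operations therefore clear the upper right block of $M_\phi(Q;x,y)$. This gives
\begin{equation}
\label{rankM}
 \rank M_\phi(Q;x,y)\le\rank Q[x]+\rank Q[y],
\end{equation}
and the bound extends to $\phi=\pi/2$ by continuity. It is the source of the lower bound in the main theorem of this section.

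\begin{theo}
\label{theo:formula}
Let $P$ be an $m\times n$ pencil over $\F$ and let $0\le s\le r\le n$. For independent unit vectors $x,y\in\F^2$,
\begin{equation}
\label{fixed}
 \min\big\{\|P-Q\| \ \big|\ \rank Q[x]\le s,\ \rank Q[y]\le r\big\}=f_P(x,y).
\end{equation}
Consequently,
\begin{equation}
\label{formula}
 \delta_\infty(P;r,s)=\min_{|x|=|y|=1}f_P(x,y).
\end{equation}
The pencil $P$ has a best spectral norm approximation in $\B_{r,s}$ if and only if the minimum in \eqref{formula} is attained at an independent pair.
\end{theo}

\begin{proof}
The feasible set in \eqref{fixed} is closed and nonempty, so the minimum exists. For every pencil $R$ and all $u,v\in\F^n$,
\begin{equation}
\label{Muv}
 \Big|M_\phi(R;x,y)\binom uv\Big|^2
 =\big|R(x\otimes u+\sin\phi\;x^\perp\otimes v)\big|^2+\big|R(\cos\phi\;y\otimes v)\big|^2 .
\end{equation}
Hence $\|M_\phi(R;x,y)\|\le\|R\|$, and clearly $\|R[x]\|,\|R[y]\|\le\|R\|$. Apply this to $R=P-Q$ with $Q$ feasible. By \eqref{rankM} and the Eckart--Young--Mirsky theorem, $\|P-Q\|\ge f_P(x,y)$.

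Conversely, let $\delta>f_P(x,y)$ and put $h(w)=\delta^2|w|^2-|Pw|^2$. We apply Lemma \ref{lem:split} to the form $H(u,v)=h(x\otimes u+y\otimes v)$, with $k_1=n-s$ and $k_2=n-r$. Its diagonal blocks are $\delta^2E-P[x]^*P[x]$ and $\delta^2E-P[y]^*P[y]$, so the first two hypotheses hold. For the third, note that
\[
 H_\gamma(u,v)=h(x\otimes u+\gamma\,y\otimes v)+(1-\gamma^2)\,h(y\otimes v).
\]
Choose $x^\perp$ so that $y=ax+bx^\perp$ with $b>0$. Define $c>0$ and $\phi$ by $c\sin\phi=\gamma b$ and $c\cos\phi=\sqrt{1-\gamma^2}$. In the variables $u'=u+\gamma av$ and $v'=cv$, the form $H_\gamma$ becomes
\[
 h(x\otimes u'+\sin\phi\;x^\perp\otimes v')+h(\cos\phi\;y\otimes v').
\]
By \eqref{Muv}, its matrix is $\delta^2E-M_\phi^*M_\phi$ with $M_\phi=M_\phi(P;x,y)$. Thus $\pi(H_\gamma)\ge2n-r-s=k_1+k_2$.

The lemma provides $S=(x\otimes K_1)\oplus(y\otimes K_2)$ on which $h$ is positive definite. Then $Q=P(E-\Pi_S)$ is feasible and $\|P-Q\|<\delta$. This proves \eqref{fixed}. The other statements follow, since $f_P$ is continuous on the compact set of pairs of unit vectors and the independent pairs are dense in it.
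\end{proof}

\subsection{Some consequences}

The two norms can disagree on whether a best approximation exists.

\begin{exmp}
Let $\F=\mathbb{R}$ and $P=E+\lambda\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. By \cite{GC}, $P$ has no best Frobenius norm approximation in $\B_{1,1}$. Since $P[x]$ is orthogonal for every unit vector $x$, we have $f_P\ge1$. Setting the first column of both coefficients to zero gives a pencil in $\B_{1,1}$ at spectral distance $1$, which is therefore a best approximation in that norm.
\end{exmp}

The zeros of \eqref{formula} describe the closure of $\B_{r,s}$. For $0<\phi<\pi/2$, the rank of $M_\phi(P;x,x)$ does not depend on $\phi$, and it can only drop at the endpoints. We obtain:

\begin{corol}
\label{cor:closure}
For $r\ge s$, a pencil $P$ lies in $\overline{\B_{r,s}}$ if and only if $P\in\B_{r,s}$ or some unit vector $x$ satisfies
\[
 \rank P[x]\le s\qquad\text{and}\qquad\rank\begin{pmatrix}P[x]&P[x^\perp]\\0&P[x]\end{pmatrix}\le r+s .
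\]
\end{corol}

The number of variables in \eqref{formula} is independent of $m$, $n$, $r$ and $s$. This is what makes the distance computable.

\begin{corol}
\label{cor:poly}
Suppose the entries of $P$ have rational real and imaginary parts.
\begin{enumerate}
\item If $P$ is a pencil, one can decide in polynomial time whether $\delta_\infty(P;r,s)\le\delta$ for a given rational $\delta\ge0$, and whether a best spectral norm approximation exists.
\item For each fixed $d$, the minimal ranks of $P$ can be computed in polynomial time.
\end{enumerate}
\end{corol}

\begin{proof}
We use the following result of Renegar \cite{Renegar}. Consider a first-order sentence over $\mathbb{R}$ with a bounded number of variables, whose quantifier-free part is a polynomial-time Boolean function of the signs of given rational polynomials. It can be decided in time polynomial in the number, degree and bit size of these polynomials.

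We have $\sigma_{j+1}(M)\le\delta$ if and only if $M^*M-\delta^2E$ has at most $j$ positive eigenvalues. All its eigenvalues are real, so their count is given exactly by Descartes' rule of signs applied to the characteristic polynomial. Take $x^\perp=(-\bar x_2,\bar x_1)$. For the matrices in $f_P$, the coefficients of the characteristic polynomial are polynomials of degree $O(n)$ in $\delta$, $\cos\phi$, $\sin\phi$ and the real coordinates of $x,y$, and they can be computed in polynomial time. By Theorem \ref{theo:formula}, both questions in the first part are sentences of the required kind.

Likewise, $P\in\B_{r_1,\ldots,r_d}$ is such a sentence in the coordinates of $t_1,\ldots,t_d$. There are at most $(n+1)^d$ tuples of ranks to test.
\end{proof}

\section{The distance is hard to compute in all other cases}
\label{sec:hard}

In this section $d\ge2$ and $p$ are fixed and $N$ is a sufficiently large integer. The constants $c>0$, and those implied by $O(\cdot)$, depend only on $d$ and $p$. For matrices, $O(\cdot)$ refers to the spectral norm. We put
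\[
 n=dN,\qquad \eta=N^{-10},\qquad \xi=N^{-20},
\]
and take all ranks equal to $n-k$, where $N/2<k\le N$. We abbreviate the distance to $\delta_p(P)$.

The \emph{gap} between two subspaces of equal dimension is $\|\Pi_S-\Pi_{S'}\|=\|(E-\Pi_{S'})\Pi_S\|$. An invertible linear map multiplies gaps by at most its condition number.

\subsection{A template for hard instances}

Write $\F^n=V_1\oplus\dots\oplus V_d$, where the $V_i$ are consecutive blocks of $N$ coordinates, and let $v_i$ be the component of $v$ in $V_i$. A \emph{split subspace} is a sum $\cL=\cL_1\oplus\dots\oplus\cL_d$ with $\cL_i\subseteq V_i$ of dimension $k$. Let $\Phi_0:\F^n\to\F^d\otimes\F^n$ be the isometry $v\mapsto\sum_ie_i\otimes v_i$.

The template depends on matrices $T\in\GL_d(\mathbb{R})$ and $U\in\GL_n(\mathbb{R})$ with $\|T^{\pm1}\|,\|U^{\pm1}\|\le2$, and on a real symmetric $n\times n$ matrix $W$ with $\|W\|\le4$. Put
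\[
 R=T\otimes U,\qquad \Phi=R\,\Phi_0,\qquad \Psi=\Phi_0^\T R^{-1},\qquad Z=E+\xi\,\Psi^\T W\Psi,
\]
and let $P$ be the $2dn\times n$ matrix polynomial whose unfolding is
\begin{equation}
\label{template}
 P=\begin{pmatrix}N^{50}(E-\Phi_0\Phi_0^\T)R^{-1}\\ Z\end{pmatrix}.
\end{equation}
The upper block forces a good admissible subspace to lie close to $\Phi(\cL)$ for some split $\cL$, and the lower block then assigns a cost to $\cL$. If the columns of $Y$ form an orthonormal basis of $\cL$, we denote by $\nu_1(\cL)\ge\dots\ge\nu_{dk}(\cL)$ the eigenvalues of
\begin{equation}
\label{nu}
 (Y^*\Phi^\T\Phi Y)^{-1}\,Y^*WY .
\end{equation}

\begin{prop}
\label{prop:template}
For $P$ as in \eqref{template},
\[
 \delta_p(P)=\big(1+O(N^{-40})\big)\min_{\cL\text{ split}}\big\|\big(1+\xi\nu_j(\cL)\big)_{j=1}^{dk}\big\|_{\ell^p}.
\]
\end{prop}

\begin{proof}
Let $\mu$ be the minimum of $\|Z\Pi_{\Phi(\cL)}\|_p$ over split $\cL$. Since $\Psi\Phi=E$, the $\nu_j(\cL)$ are the eigenvalues of the compression of $\Psi^\T W\Psi$ to $\Phi(\cL)$. They are $O(1)$, and the singular values of $Z$ on $\Phi(\cL)$ are $1+\xi\nu_j(\cL)+O(\xi^2)$. In particular $1/2\le\mu\le2n$, and it suffices to show that
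\[
 \mu-O(N^{-48})\le\delta_p(P)\le\mu .
\]
The upper bound follows from Lemma \ref{lem:subspace}, because $\Phi(\cL)$ is admissible and the upper block of $P$ vanishes on it.

For the lower bound, let $S$ be admissible with $\|P\Pi_S\|_p\le\mu$. Write $R^{-1}S=\bigoplus_jt_j\otimes K_j$ with $|t_j|=1$, and put $\epsilon=8nN^{-50}$. Then
\begin{equation}
\label{near}
 |(E-\Phi_0\Phi_0^\T)w|\le\epsilon|w|\qquad\text{for all } w\in R^{-1}S .
\end{equation}
We proceed in three steps.
\begin{enumerate}
\item For a unit vector $v\in K_j$, inequality \eqref{near} with $w=t_j\otimes v$ reads $\sum_i|t_{ji}|^2|v-v_i|^2\le\epsilon^2$. Let $i(j)$ be the position of an entry of $t_j$ of largest modulus. That term of the sum gives $|v-v_{i(j)}|=O(\epsilon)$. The other terms then give $t_{ji}=O(\epsilon)$ for $i\ne i(j)$.

\item Suppose that $i(j)=i(j')=i$ with $j\ne j'$. Every $w\in(t_j\otimes K_j)\oplus(t_{j'}\otimes K_{j'})$ can be written as $t_j\otimes a+z\otimes b$, where $z$ is a unit vector orthogonal to $t_j$, $b\in K_{j'}$, and $|a|^2+|b|^2=|w|^2$. For $l\ne i$, the component of $w$ in $e_l\otimes V_l$ has norm $|t_{jl}a_l+z_lb_l|=O(\epsilon)|w|$, by the first step. Together with \eqref{near}, this shows that the projection onto $e_i\otimes V_i$ is injective on a space of dimension $2k>N$, which is impossible.

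\item We may thus relabel and rescale so that $t_j=e_j+O(\epsilon)$. Let $\cL_j$ be the projection of $K_j$ onto $V_j$, which has dimension $k$. For $v^{(j)}\in K_j$, the vector $w=\sum_je_j\otimes v^{(j)}_j$ differs from $\sum_jt_j\otimes v^{(j)}$ by $O(\epsilon)|w|$. So the gap between $\Phi_0(\cL)$ and $R^{-1}S$ is $O(\epsilon)$, and so is the gap between $\Phi(\cL)$ and $S$.
\end{enumerate}
It follows that $\|P\Pi_S\|_p\ge\|Z\Pi_S\|_p\ge\mu-O(n\epsilon)=\mu-O(N^{-48})$.
\end{proof}

To pass from subspaces to sets of vertices, we use a rounding lemma. For a set $I$ of coordinates, $\Pi_I$ denotes the corresponding coordinate projector.

\begin{lem}
\label{lem:round}
Let $\Pi$ be an orthogonal projector, and let $\Theta$ be a real diagonal matrix whose diagonal entries differ pairwise by at least $\omega>0$. Then some $I$ with $|I|=\rank\Pi$ satisfies $\|\Pi-\Pi_I\|_2\le2\|\Pi\Theta-\Theta\Pi\|_2/\omega$.
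\end{lem}

\begin{proof}
The off-diagonal part of $\Pi$ has Frobenius norm at most $\|\Pi\Theta-\Theta\Pi\|_2/\omega$. By the Hoffman--Wielandt inequality, the diagonal of $\Pi$ is within the same distance of some ordering of the eigenvalues of $\Pi$.
\end{proof}

\subsection{Finite Schatten norms}

For $p<\infty$, the cost in Proposition \ref{prop:template} is governed by the trace of \eqref{nu}. If the spaces $\Phi(V_i)$ were orthogonal, the $\cL_i$ could be optimized separately. We tilt two of them slightly, which couples $\cL_1$ and $\cL_2$.

Let $A$ be the adjacency matrix of a graph on $N$ vertices. Put $\Lambda=\diag(1,\ldots,N)/N$ and $F=A/N$, and choose
\begin{equation}
\label{data1}
 T=\begin{pmatrix}1&\frac35\\[2pt]0&\frac45\end{pmatrix}\oplus E,\qquad
 U=\begin{pmatrix}E&\frac53\eta(\Lambda-F)\\0&E\end{pmatrix}\oplus E,\qquad
 W=\begin{pmatrix}\eta\Lambda^2&\Lambda+F\\ \Lambda+F&\eta\Lambda^2\end{pmatrix}\oplus0 .
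\end{equation}
The second summands are absent when $d=2$.

\begin{lem}
\label{lem:finite}
Let $p<\infty$ and use the data \eqref{data1}. If the graph has an independent set of size $k$, then $\delta_p(P)\le(dk)^{1/p}(1+O(N^{-40}))$. Otherwise, $\delta_p(P)\ge(dk)^{1/p}(1+cN^{-39})$.
\end{lem}

\begin{proof}
The first two columns of $T$ are unit vectors with inner product $3/5$. Hence
\[
 \Phi^\T\Phi=E+\eta\left[\begin{pmatrix}0&\Lambda-F\\ \Lambda-F&0\end{pmatrix}\oplus0\right]+O(\eta^2).
\]
Let $\Pi_1,\Pi_2$ be the $N\times N$ projectors onto $\cL_1,\cL_2$. Expanding the inverse in \eqref{nu}, we find
\begin{align*}
 \sum_j\nu_j(\cL)&=\eta\Big(\trace\Lambda^2\Pi_1+\trace\Lambda^2\Pi_2-2\re\trace\Pi_1(\Lambda-F)\Pi_2(\Lambda+F)\Big)+O(N\eta^2)\\
 &=\eta\Big(\|\Pi_1\Lambda\|_2^2+\|\Lambda\Pi_2\|_2^2-2\|\Pi_1\Lambda\Pi_2\|_2^2+2\|\Pi_1F\Pi_2\|_2^2\Big)+O(N\eta^2)\\
 &=\eta\beta^2+O(N\eta^2),
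\end{align*}
where $\beta\ge0$ is defined by
\[
 \beta^2=\|\Pi_1\Lambda-\Lambda\Pi_2\|_2^2+2\|\Pi_1F\Pi_2\|_2^2 .
\]
Since $\|(1+\xi\nu_j)_j\|_{\ell^p}=(dk)^{1/p}\big(1+\frac{\xi}{dk}\sum_j\nu_j+O(\xi^2)\big)$, Proposition \ref{prop:template} yields
\[
 \delta_p(P)=(dk)^{1/p}\Big(1+\frac{N^{-30}}{dk}\min_{\cL}\beta^2+O(N^{-40})\Big).
\]

If $I$ is an independent set of size $k$, then $\Pi_1=\Pi_2=\Pi_I$ gives $\beta=0$. Suppose there is no such set, and take any $\cL$. With $X=\Pi_1\Lambda-\Lambda\Pi_2$ we have
\[
 \Pi_1\Lambda^2-\Lambda^2\Pi_1=X\Lambda-\Lambda X^* .
\]
Lemma \ref{lem:round}, applied with $\Theta=\Lambda^2$, gives a set $I$ of size $k$ with $\|\Pi_1-\Pi_I\|_2=O(N^2\beta)$. From $\Lambda(\Pi_2-\Pi_I)=(\Pi_1-\Pi_I)\Lambda-X$ we get $\|\Pi_2-\Pi_I\|_2=O(N^3\beta)$. As $I$ contains an edge,
\[
 1/N\le\|\Pi_IF\Pi_I\|_2\le\|\Pi_1F\Pi_2\|_2+O(N^3\beta)=O(N^3\beta).
\]
Thus $\beta^2\ge cN^{-8}$ for every $\cL$, and the claim follows.
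\end{proof}

\subsection{The spectral norm with at least three coefficients}

Now let $d\ge3$. Let $A$ be the adjacency matrix of a graph on $q$ vertices, and let $1\le\kappa\le q$. Take $N=2q+1$, $k=q+1$, $T=E$ and $U=E$, and write each $V_i$ as $\F^{2q}\oplus\F$. On the copies of $\F^{2q}$ in $V_1,V_2,V_3$, define
\begin{equation}
\label{data2}
 W=\begin{pmatrix}\eta W_1&E&F\\E&0&E\\F^\T&E&\eta W_3\end{pmatrix},\qquad
 F=\begin{pmatrix}0&E\\ \Lambda&0\end{pmatrix},
\end{equation}
and extend $W$ by zero. Here
\[
 \Lambda=\diag\big(1+\tfrac iq\big)_{i=1}^q,\qquad W_1=\tfrac1q\,A\oplus0,\qquad
 W_3=0\oplus\tfrac1q\big(J-(q-\kappa)E\big),
\]
and $J$ is the $q\times q$ matrix of ones.

\begin{lem}
\label{lem:infinite}
Use the data \eqref{data2}. If the graph has an independent set of size $\kappa$, then $\delta_\infty(P)\le1+O(N^{-40})$. Otherwise, $\delta_\infty(P)\ge1+cN^{-31}$.
\end{lem}

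\begin{proof}
By Proposition \ref{prop:template}, it suffices to show that $\min_\cL\nu_1(\cL)$ is at most $0$ in the first case and exceeds $\eta/(2q)$ in the second. For $I\subseteq\{1,\ldots,q\}$, let $K_I\subset\F^{2q}$ be spanned by the $e_i$ with $i\in I$ and the $e_{q+i}$ with $i\notin I$. These are exactly the $q$-dimensional coordinate subspaces on which the compression of $F$ is zero.

If $I$ is independent of size $\kappa$, take $\cL_1=\cL_3=K_I\oplus\F$ and $\cL_2=K_I^\perp\oplus\F$. Every block of the compression of $W$ vanishes, except that of $\eta W_3$, which is negative semidefinite. So $\nu_1(\cL)\le0$.

Conversely, suppose that $\nu_1(\cL)\le\eta/(2q)$. For $i=1,2,3$, choose a $q$-dimensional subspace $L_i$ of $\cL_i\cap\F^{2q}$, with projector $\Pi_i$. The diagonal blocks of $W$ have norm at most $\eta$. Evaluating $W$ on sums of two unit vectors from different $L_i$ therefore shows that $\Pi_1\Pi_2$, $\Pi_2\Pi_3$ and $\Pi_1F\Pi_3$ are $O(\eta)$. So $L_1$ and $L_3$ both have gap $O(\eta)$ from $L_2^\perp$, which gives $\Pi_3=\Pi_1+O(\eta)$ and $\Pi_1F\Pi_1=O(\eta)$.

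The singular values of $F$ lie in $[1,2]$. Hence $FL_1$ and $F^\T L_1$ both have gap $O(\eta)$ from $L_1^\perp$, and $\Theta L_1$ has gap $O(\eta)$ from $L_1$, where
\[
 \Theta=F^{-\T}F=\Lambda\oplus\Lambda^{-1}.
\]
Since $\Theta$ is Hermitian, $\Pi_1\Theta-\Theta\Pi_1=O(\eta)$. The diagonal entries of $\Theta$ differ pairwise by at least $1/(4q)$. By Lemma \ref{lem:round}, $L_1$ and $L_3$ have gap $O(q^2\eta)$ from a common coordinate subspace. The compression of $F$ to it has norm less than $1$ and so vanishes. This subspace is therefore some $K_I$.

On $K_I$, the largest eigenvalues of $W_1$ and $W_3$ are at most $1/(2q)+O(q^2\eta)<1/q$. The bound for $W_1$ says that $I$ contains no edge, and the bound for $W_3$ says that $q-|I|\le q-\kappa$. Thus $I$ is independent and $|I|\ge\kappa$.
\end{proof}

The two constructions cover all the cases left by Section \ref{sec:spectral}.

\begin{theo}
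\label{theo:hard}
Fix $\F$, $d\ge2$ and $1\le p\le\infty$ with $(d,p)\ne(2,\infty)$. Given $P$ and $r$, it is NP-hard to approximate $\delta_p(P;r,\ldots,r)$ within a factor $1+n^{-40}$. This holds even when the entries of $P$ are integers bounded by a polynomial in $n$.
\end{theo}

\begin{proof}
The independent set problem is NP-hard \cite{GJ}. By adding isolated vertices, we may assume that the graph is large and that the target size exceeds half the number of vertices. Build $P$ from \eqref{data1} if $p<\infty$ and from \eqref{data2} if $p=\infty$. By Lemmas \ref{lem:finite} and \ref{lem:infinite}, knowing $\delta_p(P)/(dk)^{1/p}$ with relative error $O(N^{-40})$ decides the instance.\footnote{No computability assumption on $p$ is needed, because $(dk)^{1/p}$ is itself the distance for the polynomial whose unfolding is the identity.} The entries of $P$ are rational and polynomially bounded, with a polynomially bounded common denominator. This can be cleared because $\B_{r,\ldots,r}$ is a cone.
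\end{proof}

\section{Border minimal ranks are hard to compute for $d\ge5$}
\label{sec:border}

By Corollary \ref{cor:poly}, membership in $\B_{r_1,\ldots,r_d}$ is easy for fixed $d$, and membership in its closure is easy for pencils. We now show that the second property fails for every fixed $d\ge5$.

\subsection{Common invariant subspaces}

The first lemma adapts the usual reduction from the clique problem to the partially ordered knapsack problem; see \cite{GJ}.

\begin{lem}
\label{lem:invariant}
Given a zero-one matrix $A$ of even size $q=2k$, it is NP-hard to decide whether $A$ and $\diag(1,\ldots,q)$ have a common invariant subspace of dimension $k$.
\end{lem}

\begin{proof}
The invariant subspaces of the diagonal matrix are the coordinate subspaces. So the question is whether a digraph has a \emph{closed} set, meaning a set of nodes that no arc leaves, containing exactly half of the nodes.

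Take a graph with $e$ edges and a clique size $\kappa\ge2$ with $\binom\kappa2\le e$. Replace each vertex by a directed cycle of length $e+1$, and each edge by one node with arcs to the cycles of its endpoints. Let $q_0$ be the number of nodes. A closed set of size $k_0=\kappa(e+1)+\binom\kappa2$ consists of $\kappa$ cycles and $\binom\kappa2$ edge nodes, so it exists exactly when there is a clique of size $\kappa$.

Now add directed cycles of lengths $2q_0-k_0$ and $q_0+k_0$, with an arc from the second to the first. There are then $4q_0$ nodes. The closed sets of size $2q_0$ are the unions of the first new cycle with a closed set of $k_0$ old nodes.
\end{proof}

We encode the two matrices by a configuration of subspaces, as in the classical reduction of pairs of matrices to quintuples of subspaces. Let $\Gamma(C)=\{(v,Cv)\}$ be the graph of a square matrix $C$, so that
\begin{equation}
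\label{graphs}
 \dim\big(\Gamma(C)\cap\Gamma(C')\big)=\dim\ker(C-C').
\end{equation}
Put $B_4=\diag(1,\ldots,q)$, $B_5=A$ and $B_i=0$ for all other $i\le d$. Let $\hat C_i=B_i+3qi\,E$. Since $\|B_i\|\le q$, all differences $\hat C_i-\hat C_j$ with $i\ne j$ are invertible. So the graphs $\Gamma(\hat C_i)$ intersect pairwise in zero.

\begin{lem}
\label{lem:graphs}
The matrices $\hat C_i$ have a common invariant subspace of dimension $k$ if and only if some $q$-dimensional subspace $\hat\cZ\subset\F^{2q}$ meets every $\Gamma(\hat C_i)$ in dimension at least $k$.
\end{lem}

\begin{proof}
If $K$ is invariant, take $\hat\cZ=K\oplus K$. Conversely, write $\hat\cZ\cap\Gamma(\hat C_i)$ as the graph of $\hat C_i$ over a subspace $K_i\subseteq\F^q$. Each $K_i$ has dimension exactly $k$, and $\hat\cZ$ is the direct sum of the first two intersections. For $v\in K_3$, write
\[
 (v,\hat C_3v)=(a,\hat C_1a)+(b,\hat C_2b),\qquad a\in K_1,\ b\in K_2 .
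\]
As $\hat C_1,\hat C_2,\hat C_3$ are distinct scalar matrices, $a$ and $b$ are nonzero multiples of $v$. Hence $K_1=K_2=K_3=:K$ and $\hat\cZ=K\oplus K$. It follows that $K_i=K$ and $\hat C_iK\subseteq K$ for all $i$.
\end{proof}

\subsection{Limits of block-term decompositions}

In $\F^{d-1}$, let $w_i=e_i$ for $i<d$ and $w_d=-(e_1+\dots+e_{d-1})$. Put
\[
 N=4k+1,\qquad n=q+dN,\qquad r=N+k .
\]
Let $D_i$ be the projector of $\F^{dN}$ onto its $i$-th block of $N$ coordinates, and define the $n\times n\times(d-1)$ tensor
\begin{equation}
\label{X}
 X=\sum_{i=1}^dC_i\otimes w_i,\qquad C_i=\hat C_i\oplus D_i .
\end{equation}
The summands $D_i$ serve to fix the vectors in any approximate decomposition of $X$.

\begin{lem}
\label{lem:directions}
Suppose that $X$ is a limit of tensors $X^{\ell}=\sum_{i=1}^dA_i^{\ell}\otimes w_i^{\ell}$ with $\rank A_i^{\ell}\le r$. Then $X$ is also a limit of such tensors with $w_i^{\ell}=w_i$ for all $i$ and $\ell$.
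\end{lem}

\begin{proof}
After a small perturbation and a rescaling, we may assume that the $w_i^\ell$ are unit vectors, any $d-1$ of which are independent. For each pair $\{i,j\}$, let $t_{ij}^\ell$ be a unit vector with $(t_{ij}^\ell)^\T w_h^\ell=0$ for all $h\notin\{i,j\}$. Then $\rank X^\ell[t_{ij}^\ell]\le2r$, and different pairs give independent vectors. Passing to a subsequence, assume that $w_i^\ell\to w_i^\infty$ and $t_{ij}^\ell\to t_{ij}$.

Define the \emph{support} of $t\in\F^{d-1}$ as $\{h\mid t^\T w_h\ne0\}$. If $t\neq0$, the support has at least two elements. If it has exactly two, it determines $t$ up to scale. The matrix $X[t]$ has the direct summands $(t^\T w_h)E_N$, so its rank is at least $N$ times the size of the support. Since $\rank X[t_{ij}]\le2r<3N$, the support of $t_{ij}$ is a pair, which we call $\psi\{i,j\}$.

We claim that $\psi$ is injective, and hence bijective. Otherwise, two of the sequences $t_{ij}^\ell$, say $x^\ell$ and $y^\ell$, have proportional limits $x$ and $y$. Complete $x^\ell$ to an orthonormal basis $x^\ell,z^\ell$ of the span of $x^\ell,y^\ell$, and assume that $z^\ell\to z$. Apply \eqref{rankM} with $\phi=\pi/4$ to the restriction of $X^\ell$ to this plane. In the limit we get
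\[
 \rank\begin{pmatrix}X[x]&X[z]\\0&X[y]\end{pmatrix}\le4r<5N .
\]
Each of the two indices in the support of $x$ contributes $2N$ to this rank. Since $z$ is not a multiple of $x$, its support contains a third index, which contributes $N$. This is a contradiction.

Write $w_i^\infty=\sum_hc_hw_h$. The $c_h$ are not all equal, because $w_i^\infty\ne0$. A vector with support $\{a,b\}$ annihilates $w_i^\infty$ exactly when $c_a=c_b$. So every pair with $c_a\ne c_b$ is one of the $d-1$ pairs $\psi\{i,j\}$, $j\ne i$. But a nonconstant list of $d$ numbers has at least $d-1$ unequal pairs, with equality only if all entries except one coincide. Thus $w_i^\infty$ is a multiple of some $w_a$, and the pairs $\psi\{i,j\}$ are those containing $a$. Because $\psi$ is injective, different indices $i$ give different indices $a$.

After relabeling and rescaling, we therefore have $w_i^\ell\to w_i$. Write $w_d^\ell=-\sum_{i<d}c_i^\ell w_i^\ell$, where $c_i^\ell\to1$. The linear map that sends $c_i^\ell w_i^\ell$ to $w_i$ for $i<d$ also sends $w_d^\ell$ to $w_d$, and it tends to the identity. Applying it to the third factor of $X^\ell$ gives the required sequence.
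\end{proof}

\begin{theo}
\label{theo:border}
Fix $\F$ and $d\ge5$. Given a square integer matrix polynomial $P$ with $d$ coefficients and an integer $r$, it is NP-hard to decide whether $P\in\overline{\B_{r,\ldots,r}}$. Hence it is NP-hard to approximate the distance to $\B_{r,\ldots,r}$ within any factor, in any norm.
\end{theo}

\begin{proof}
Let $P$ be obtained from \eqref{X} by appending a zero slice. By Lemmas \ref{lem:invariant} and \ref{lem:graphs}, it suffices to prove that $P\in\overline{\B_{r,\ldots,r}}$ exactly when a subspace $\hat\cZ$ as in Lemma \ref{lem:graphs} exists.

Suppose that $\hat\cZ$ exists. There are matrices $g\in\GL_{2q}(\F)$ arbitrarily close to $E$ such that $g\hat\cZ$ is a graph $\Gamma(Z)$. Then $g\Gamma(\hat C_i)=\Gamma(\hat C_i')$ with $\hat C_i'$ close to $\hat C_i$, and $\rank(\hat C_i'-Z)\le k$ by \eqref{graphs}. Since $\sum_iw_i=0$, the tensor
\[
 \sum_i\big((\hat C_i'-Z)\oplus D_i\big)\otimes w_i=\sum_i(\hat C_i'\oplus D_i)\otimes w_i
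\]
is close to $X$, and the matrices on the left have rank at most $r$. Perturbing the vectors $(w_i,0)$ into a basis of $\F^d$ shows that $P\in\overline{\B_{r,\ldots,r}}$.

Conversely, let $P\in\overline{\B_{r,\ldots,r}}$. Delete the last slice and apply Lemma \ref{lem:directions}. This gives matrices $A_i^\ell$ of rank at most $r$ with $A_i^\ell-A_d^\ell\to C_i-C_d$. With $Z^\ell=C_d-A_d^\ell$, we have $A_i^\ell+Z^\ell\to C_i$. The matrices $Z^\ell$ may diverge, but a subsequence of their graphs converges to an $n$-dimensional subspace $\cZ\subset\F^{2n}$. By \eqref{graphs} and semicontinuity,
\begin{equation}
\label{meets}
 \dim\big(\cZ\cap\Gamma(C_i)\big)\ge n-r=k+(d-1)N\qquad\text{for all } i .
\end{equation}

The space $\F^{2n}$ is the direct sum of $\F^{2q}$ and of $dN$ planes, one for each coordinate of $\F^{dN}$. Every $\Gamma(C_i)$ splits accordingly. Multiply these summands by distinct powers of a parameter, which fixes each $\Gamma(C_i)$, and let the parameter tend to zero. Then $\cZ$ tends to a subspace which also splits and still satisfies \eqref{meets}. So we may assume that $\cZ$ splits. Let $\hat\cZ$ be its part in $\F^{2q}$.

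The quantity
\[
 \theta(\cZ)=\sum_{i=1}^d\dim\big(\cZ\cap\Gamma(C_i)\big)-\frac d2\dim\cZ
\]
is the sum of the corresponding quantities for the parts, and \eqref{meets} gives $\theta(\cZ)\ge dN(d/2-1)$. The part $\hat\cZ$ contributes at most $0$, because the $\Gamma(\hat C_i)$ intersect pairwise in zero. In each plane, $d-1$ of the graphs share one line and the remaining graph is another line. So the plane contributes at most $d/2-1$, with equality only if the part of $\cZ$ is the shared line.

Equality must therefore hold in all $dN$ planes. It follows that $\dim\hat\cZ=q$ and that the planes contribute exactly $(d-1)N$ to each intersection in \eqref{meets}. Hence $\hat\cZ$ meets every $\Gamma(\hat C_i)$ in dimension at least $k$.
\end{proof}

\section{Conclusion}

We have determined when the distance to the matrix polynomials of bounded minimal ranks can be computed in a Schatten norm of the unfolding. Unless $\mathsf{P}=\mathsf{NP}$, among all $d\ge2$ and all $p$ this is possible in polynomial time only for pencils in the spectral norm, where an exact singular value formula holds. From five coefficients on, even membership in the closure is NP-hard.

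Two questions remain open. We do not know the complexity of membership in the closure for $d=3$ and $d=4$. Also, Theorem \ref{theo:hard} excludes only approximations of high accuracy. For pencils in the Frobenius norm, Theorem \ref{theo:formula} gives the distance up to a factor $\sqrt{2n}$, and we do not know whether a constant factor can be achieved in polynomial time.

\end{document}
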